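# A Short Proof that Constrained Network Topology Design for Structural Controllability is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite system is assembled from subsystems, each of which may pass state information only to prescribed neighbors. Moothedath, Chaporkar and Joshi proved that it is NP-hard to find the fewest interconnections that make such a system structurally controllable. We give a shorter proof. It represents each vertex of a graph by one integrator and reads a Hamiltonian path off the columns of the Kalman matrix. It needs no gadget and no graph-theoretic characterization of structural controllability, and it applies to single-input systems with identical subsystems. A variant covers identical irreducible subsystems of any fixed dimension at least three. We also recover the known factor-2 approximation for feasible instances with unit costs, with a graph search in place of the minimum spanning tree computation.

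## 1. Introduction

The agents of a large network are often uncontrollable in isolation, and only a few of them receive an input. The network can still be made controllable by letting agents pass state information to their neighbors. Links are costly and the system parameters are rarely known exactly. One therefore asks for the fewest links that make the zero/nonzero pattern of the network *structurally controllable*. This is the *optimal constrained network topology design problem* of Moothedath, Chaporkar and Joshi [1].

The main theorem of [1] states that this problem is NP-hard. Both its proof and an earlier argument of Zhang and Zhou [2] replace each vertex of a graph by a gadget. Both then apply Lin's structural controllability theorem [3]. We show that neither step is needed. If a pair $(A,b)$ with $n$ states is controllable, then $A$ has at least $n-1$ nonzero columns. If $A$ has only $n-1$ nonzero entries, it must therefore map coordinate axes into coordinate axes. When $b$ lies on an axis, the vectors $b,Ab,A^2b,\dots$ then trace out a Hamiltonian path.

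The contributions are as follows.

- We prove that the design problem is NP-hard and that its decision version is NP-complete, even for identical scalar subsystems with a single input (Theorems 5.1 and 5.5). The only fact we use from control theory is Kalman's rank condition.
- By a similar rank count, we obtain the same conclusions for identical irreducible subsystems of any fixed dimension $d\ge3$ (Proposition 5.7).
- For feasible instances with unit costs, we obtain the factor-2 guarantee of [1] from one matching and one graph search (Theorem 5.8). This is the only result for which we use Lin's theorem.

Section 2 compares the proof with earlier ones. Section 3 states the problem and Section 4 collects the background. Section 5 contains the proofs and an example. Section 6 notes some extensions, and Section 7 concludes.

## 2. Related Work

Lin [3] introduced structural controllability and characterized it for one input, both by accessibility and absence of dilations and by spanning cacti. Shields and Pearson [4] treated several inputs. Interconnection selection for structurally identical subsystems with unrestricted neighbors is studied in [5]. Hardness results for more general parameterized subsystems appear in [6].

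The proof in [1] starts from the Hamiltonian path problem on $r$ vertices and replaces each vertex by a three-state subsystem. It forms $r$ instances, one for each choice of the subsystem that receives the input. It analyzes them through accessibility and dilations.

The closest work, and the simplest earlier proof we know, is that of Zhang and Zhou [2, Theorem 1 and Corollary 1]. They prove that minimum-cost link insertion is NP-hard. If each of their states is regarded as a subsystem, their corollary also gives the hardness theorem of [1]. They replace each vertex by a two-cycle to make the instance feasible. They then use the cactus theorem, both to verify feasibility and to extract a Hamiltonian path.

The choice of the Hamiltonian path problem, the extra leader vertex, and the budget of one link per remaining vertex are all present in [2]. Our contribution is the verification. Lemma 5.4 replaces the cactus theorem by a count of nonzero columns, and a check of the solver's output replaces the feasibility gadget. Kalman matrices whose columns lie on coordinate axes are also familiar from positive systems [7], where this form is forced by nonnegativity rather than sparsity.

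Obtaining a factor of 2 by treating matching and accessibility separately is due to [2] and [1], both of which compute minimum-weight directed spanning trees. Counting source components, as we do instead, is standard in input selection [8].

## 3. Problem Formulation

A *pattern* is a matrix with entries in $\{0,\star\}$. A *realization* of it is a real matrix that vanishes wherever the pattern is $0$.

**Definition 3.1.** A pair of patterns $(\bar A,\bar B)$ is *structurally controllable* if it has a realization $(A,B)$ for which $\dot x=Ax+Bu$ is controllable.

As in [1], a star may take the value zero. Forbidding this gives the same notion, because controllability survives small perturbations.

We are given finitely many subsystems $S_i=(\bar A_i,\bar B_i)$, with $n$ states and $m$ inputs in total. Each has a set $N(S_i)$ of out-neighbors. An *interconnection* is an edge from a state of one subsystem $S_j$ to a state of another subsystem $S_i$. It is *allowed* if $S_i\in N(S_j)$.

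A *design* is a set of allowed interconnections. It determines a pattern $\bar A_T$ whose diagonal blocks are the $\bar A_i$, with one further star in position $(q,p)$ for each interconnection $p\to q$. The input pattern is $\bar B_T=\operatorname{diag}(\bar B_i)$. Let $\mathcal K$ be the set of designs for which $(\bar A_T,\bar B_T)$ is structurally controllable. The instance is *feasible* if $\mathcal K\neq\emptyset$.

**Problem 3.2.** Given a feasible instance, find a design in $\mathcal K$ with the fewest interconnections.

The diagonal blocks are fixed, so this is the same as minimizing the number of stars in $\bar A_T$, which is the formulation in [1, Problem 3.3].

## 4. Preliminaries

The digraph $\mathcal D(A)$ of a square matrix or pattern has an edge $p\to q$ whenever $A_{qp}\ne0$. The digraph $\mathcal D(A,B)$ also has a vertex for each input, with edges given in the same way by $B$. A subsystem is *irreducible* if $\mathcal D(\bar A_i)$ is strongly connected. We write $e_v$ for the coordinate vector of state $v$.

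*Kalman's rank condition* [9] says that a pair $(A,B)$ with $n$ states is controllable if and only if $[B\;\;AB\;\cdots\;A^{n-1}B]$ has rank $n$. It gives the familiar fact that a chain of integrators is controllable.

**Lemma 4.1.** *If $\mathcal D(\bar A,\bar B)$ has a path that starts at an input and visits every state, then $(\bar A,\bar B)$ is structurally controllable.*

*Proof.* Set the entries on the path to $1$ and all others to $0$. Every coordinate vector is then a column of the Kalman matrix. ∎

The remaining background is used only in Section 5-B. A state is *accessible* if it can be reached from an input in $\mathcal D(\bar A,\bar B)$. A *full matching* is a choice of one star in each row of $[\bar A\;\;\bar B]$, with no two in the same column.

**Proposition 4.2** ([3], [4]). *The pair $(\bar A,\bar B)$ is structurally controllable if and only if every state is accessible and a full matching exists.*

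## 5. Main Results: Complexity and Approximation

### A. Complexity Results

**Theorem 5.1** ([1, Theorem 5.1]). *Problem 3.2 is NP-hard, even for identical subsystems and a single input.*

We reduce from the following NP-complete problem [10] to the decision version of Problem 3.2.

**Problem 5.2** (Hamiltonian path). Does a given undirected graph have a path that visits every vertex exactly once?

**Problem 5.3** (Decision version). Given subsystems, neighbor sets and a positive integer $\alpha$, does $\mathcal K$ contain a design with at most $\alpha$ interconnections?

The reduction rests on one observation.

**Lemma 5.4.** *Let $A\in\mathbb R^{n\times n}$ have at most $n-1$ nonzero entries, and let $b$ be a multiple of $e_s$. If $(A,b)$ is controllable, then $\mathcal D(A)$ has a Hamiltonian path starting at $s$.*

*Proof.* The vectors $b,Ab,\dots,A^{n-1}b$ are independent, and the last $n-1$ of them lie in the column space of $A$. So $A$ has at least $n-1$ nonzero columns, and hence no column has two nonzero entries. Thus $A$ maps coordinate axes into coordinate axes, and each $A^tb$, $0\le t<n$, is a nonzero multiple of some $e_{v_t}$. By independence, the states $s=v_0,v_1,\dots,v_{n-1}$ are distinct. Since $Ae_{v_t}$ is a nonzero multiple of $e_{v_{t+1}}$, they form a path in $\mathcal D(A)$. ∎

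**Theorem 5.5** ([1, Theorem 5.4]). *Problem 5.3 is NP-complete, even for identical subsystems and a single input.*

*Proof.* Let $G$ be a graph on $\{1,\dots,r\}$. Form $G^+$ by adding a vertex $0$ adjacent to all the others. Take scalar subsystems $S_0,\dots,S_r$ with $\bar A_i=[0]$, and give an input to $S_0$ alone. Put $S_j\in N(S_i)$ when $i$ and $j$ are adjacent in $G^+$. Set $\alpha=r$, which equals $n-1$. We claim that this is a yes-instance if and only if $G$ has a Hamiltonian path.

**If part.** For a Hamiltonian path $v_1,\dots,v_r$ of $G$, the design $0\to v_1\to\dots\to v_r$ has $r$ interconnections. It lies in $\mathcal K$ by Lemma 4.1.

**Only-if part.** A design in $\mathcal K$ with at most $r$ interconnections has a controllable realization $(A,b)$ in which $A$ has at most $n-1$ nonzero entries. By Lemma 5.4, the design contains a Hamiltonian path of $G^+$ starting at $0$. Deleting $0$ leaves a Hamiltonian path of $G$.

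**Membership in NP.** For any design in $\mathcal K$ of any instance, some $n\times n$ minor of the Kalman matrix is a nonzero polynomial of degree at most $n^2$ in the starred entries. It is therefore nonzero at some point with coordinates in $\{0,\dots,n^2\}$. The design and this point form a certificate, which one integer rank computation verifies in polynomial time. ∎

*Proof of Theorem 5.1.* Give the instance above to a solver for Problem 3.2, and accept if it returns a Hamiltonian path of $G^+$ starting at $0$. If $G$ has a Hamiltonian path, then the instance is feasible with optimum at most $r$, and by the only-if part every optimal design is accepted. If $G$ has none, no output is accepted. The test is therefore correct whatever the solver does on infeasible instances, where a polynomial-time solver is simply stopped at its time bound. ∎

**Remark 5.6.** A one-vertex digraph is strongly connected, so these subsystems are irreducible in the sense of [1]. This gives the strengthening in [1, Remark 5.5] as well. The next proposition is not needed above. It shows that nothing depends on this one-vertex case.

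For $d\ge3$, let $\bar H_d$ be the pattern whose digraph is the path $1\to2\to\dots\to d$ together with the edges $d\to2$ and $2\to1$. It is irreducible. Every realization is singular, because columns $1$ and $d$ are both multiples of $e_2$. The subsystem pattern used in [1] is $\bar H_3$.

**Proposition 5.7.** *Consider single-input instances in which every $\bar A_i$ equals $\bar H_d$. For each fixed $d\ge3$, Problem 5.3 is NP-complete and Problem 3.2 is NP-hard. If $d$ is part of the input, Problem 5.3 is NP-hard even on feasible instances.*

*Proof.* In the reduction above, replace $[0]$ by $\bar H_d$ and feed the input to the first state of $S_0$. Keep the neighbor sets and $\alpha=r$. Given a Hamiltonian path of $G^+$ starting at $0$, connect the last state of each subsystem to the first state of the next, and apply Lemma 4.1.

Conversely, let $(A,b)$ be a controllable realization of a design with at most $r$ interconnections. Each $A^tb$ is supported on the subsystems reachable from $S_0$, so all $r+1$ subsystems are reachable. The interconnections therefore form a spanning tree on the subsystems, directed away from $S_0$. No interconnection leaves a leaf, so a null vector of a leaf's diagonal block, padded with zeros, is a null vector of $A$. Different leaves give independent null vectors, while controllability forces $\operatorname{rank}A\ge n-1$. The tree thus has only one leaf and is a Hamiltonian path of $G^+$ starting at $0$. Hardness of Problem 3.2 follows by the same output check as before.

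For the last assertion, assume $r\ge3$ and take $d=r$. For $i=1,\dots,r$ in turn, visit state $i$ of $S_0$ and then all states of $S_i$ in order. This path uses only internal edges and allowed interconnections, so the instance is feasible by Lemma 4.1. ∎

### B. Approximation Algorithm

A *source component* of $S_i$ is a strongly connected component of $\mathcal D(\bar A_i,\bar B_i)$ that consists of states and is entered by no edge of that digraph. Within its own subsystem, every state can be reached from an input or from a source component.

**Algorithm 5.1.**

- *Stage 1.* With all allowed interconnections present, give them weight $1$ and all other stars weight $0$. Find a full matching of minimum weight. Let $F_1$ be the set of interconnections it uses.
- *Stage 2.* Start from the design $F_2=\emptyset$. While some allowed interconnection leads from an accessible state to an inaccessible source component, add one such interconnection to $F_2$.
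- Return $F_1\cup F_2$.

**Theorem 5.8** (cf. [1, Theorem 5.8]). *On a feasible instance of Problem 3.2 with optimum $\Delta$, Algorithm 5.1 returns a design in $\mathcal K$ with at most $2\Delta$ interconnections. It takes one minimum-weight matching computation, the same as in [1], and $O(n(n+m))$ further operations.*

*Proof.* Fix an optimal design. By Proposition 4.2 it admits a full matching, so Stage 1 succeeds and $|F_1|\le\Delta$. It also has an interconnection entering each source component. Every step of Stage 2 makes a new source component accessible, so $|F_2|\le\Delta$.

Suppose that some state is inaccessible when Stage 2 stops. All states are accessible in the optimal design, so some allowed interconnection leads from a currently accessible state $x$ to a currently inaccessible state $y$. Within its subsystem, $y$ is reachable from a source component $C$, which must also be inaccessible. Since $C$ and $y$ lie in the same subsystem, an interconnection from $x$ to $C$ is allowed. This contradicts the stopping rule. Hence $F_1\cup F_2\in\mathcal K$ by Proposition 4.2.

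The source components can be found in linear time. Stage 2 is then one search from the inputs, in which each state reached is compared once with the at most $n$ source components. This gives the operation count. ∎

### C. Illustrative Example

Apply the reduction of Theorem 5.5 to the path with vertices $1,2,3$. With unit entries, the design $0\to1\to2\to3$ has the identity as its Kalman matrix.

Now apply it to the star with center $1$ and leaves $2,3,4$. The design consisting of $0\to1$, $1\to2$, $1\to3$ and $1\to4$ meets the budget and reaches every state. However, branching puts three entries in one column, so $A$ has at most two nonzero columns. The Kalman matrix has rank at most $3$, whereas there are $5$ states.

## 6. Extensions

Two variants are considered in [1]. In one, interconnections carry weights. In the other, the neighbor sets switch among several modes.

**Corollary 6.1.** *The weighted and switched design problems are NP-hard, as is the analogue of Problem 3.2 for structural observability.*

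*Proof.* Problem 3.2 is the case of unit weights of the first problem and the one-mode case of the second. Transposing all patterns and reversing the neighbor relation turns it into the third. ∎

Stage 2 relies on all interconnections having equal cost. We do not reprove the approximation results of [1] for the weighted and switched variants.

## 7. Conclusion

The hardness of constrained topology design follows directly from Kalman's rank condition. A controllable network of $n$ integrators, driven at one state and having only $n-1$ links, must be a chain. Finding such a chain among prescribed neighbors is the Hamiltonian path problem.

## References

[1] S. Moothedath, P. Chaporkar and A. Joshi, "Optimal network topology design in composite systems with constrained neighbors for structural controllability," arXiv:1810.07222, 2018.

[2] Y. Zhang and T. Zhou, "Minimal structural perturbations for network controllability: Complexity analysis," arXiv:1803.07928, 2018. Conference version: "On the edge insertion/deletion and controllability distance of linear structural systems," *Proc. IEEE CDC*, 2017.

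[3] C.-T. Lin, "Structural controllability," *IEEE Trans. Automatic Control*, vol. 19, pp. 201–208, 1974.

[4] R. W. Shields and J. B. Pearson, "Structural controllability of multiinput linear systems," *IEEE Trans. Automatic Control*, vol. 21, pp. 203–212, 1976.

[5] S. Moothedath, P. Chaporkar and M. N. Belur, "Optimal selection of interconnections in composite systems for structural controllability," arXiv:1711.05975, 2017.

[6] Y. Zhang and T. Zhou, "Structural controllability of a networked dynamic system with LFT parameterized subsystems," arXiv:1806.03479, 2018.

[7] P. G. Coxson and H. Shapiro, "Positive input reachability and controllability of positive systems," *Linear Algebra Appl.*, vol. 94, pp. 35–53, 1987.

[8] S. Pequito, S. Kar and A. P. Aguiar, "A framework for structural input/output and control configuration selection in large-scale systems," *IEEE Trans. Automatic Control*, vol. 61, pp. 303–318, 2016.

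[9] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[10] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979, Problem GT39.
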